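# Conditioning a GFlowNet on Any Modular Stratum with a Small Mixture of Tilts

Claude

*Autonomous unpublished manuscript*

## Abstract

A stratum-conditioned GFlowNet samples from the restriction of a reward to a level set of a modular function. Its ideal policy is a Doob $h$-transform, which is difficult to compute when the reward has interactions and the level set is exponentially rare. We solve this problem for rewards on $\{-1,1\}^n$ with summable, bounded-order interactions whose correlations are summable under all external fields. Let the modular function be arbitrary, with $K$ values. We first show that three random partial sums, drawn without looking at the reward, split every stratum into at most $K^3$ pieces that are on average within logarithmic relative entropy of linear tilts of the reward. We then give a randomized algorithm, polynomial in $n$ and $K$, that samples every stratum and approximates its partition function and Doob transform. No local central limit theorem is needed, and a single tilt can be exponentially far from the target. For ferromagnetic Ising rewards of bounded degree, the algorithm works up to the tree uniqueness threshold, beyond which even length-based strata are intractable.

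## 1 Introduction

Consider a reward $R$ on a large discrete space and the task of sampling in proportion to it. A GFlowNet does so by constructing each object one step at a time (Bengio et al., 2021). Recently, da Silva, Souza and Lahlou (2026) proposed dividing this work among the components of a mixture. Their Stratum-Conditioned (SC) GFlowNets bin the values of a modular function $\psi$ and assign one bin to each component. They identify the components with Doob $h$-transforms of a base sampler, observe that these transforms are intractable in general, and ask for automatic and tractable ways to partition the space.

Their tractability results concern the *mask*, that is, whether a stratum can still be reached from a given state. A sampler needs more: it must know how much reward can be reached. When $R$ is a product, dynamic programming gives this number. When $R$ has interactions, the standard method is to tilt $R$ by $e^{v\cdot x}$ until the stratum becomes typical, and then to prove a local central limit theorem (Davies and Perkins, 2021; Carlson et al., 2022). This works for counting statistics such as length. For a general $\psi$ it fails, because conditioning can create distant modes that no tilt covers together (Example 3.3).

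We show that a small mixture of tilts always succeeds, provided that the reward has bounded susceptibility. Our contributions are the following.

1. We prove that a reward-independent refinement turns every modular stratum into a mixture of nearly tilted pieces (Theorem 3.1).
2. We compute the Doob transform of every modular stratum in time polynomial in the dimension and the number of strata (Theorem 4.1). The algorithm solves a concave flow problem on each cell of a random refinement.
3. We show that each hypothesis is needed. In particular, we obtain a sharp computational threshold for conditioning ferromagnetic Ising rewards (Proposition 4.3).

## 2 Preliminaries

**Definitions.** Let $\mathcal X=\{-1,1\}^n$, which encodes subsets, graphs and bit sequences. A function $\psi(x)=\sum_i\psi_i(x_i)$ with values in $\mathbb R^d$ is *modular*. Let $K\ge2$ bound its number of values. A *stratum* $S$ is a nonempty level set of $\psi$. For $A\subseteq[n]$, write $\psi_A(x)=\sum_{i\in A}\psi_i(x_i)$. Fixing the other coordinates shows that $\psi_A$ also has at most $K$ values.

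We consider rewards
$$R(x)=e^{f(x)+b\cdot x},\qquad f(x)=\sum_{e\subseteq[n],\,|e|\ge2}J_e\prod_{i\in e}x_i .$$
Put $Z_S=\sum_{x\in S}R(x)$ and $\pi_S=R\,\mathbf 1_S/Z_S$. For $v\in\mathbb R^n$, the *tilt* $\pi_v$ is the distribution $e^{f(x)+v\cdot x}/Z(v)$ on all of $\mathcal X$.

**Assumption 2.1 (Bounded susceptibility).** Let $\Gamma_{ij}$ be the supremum of $|\mathrm{Cov}(x_i,x_j)|$ over the laws proportional to $e^{\beta f(x)+v\cdot x}$, with $\beta\in[0,1]$ and $v\in\mathbb R^n$. There is a constant $L$ such that every interaction has $|e|\le L$ and, for every $i$,
$$\sum_{e\ni i}|J_e|\le L,\qquad \sum_j\Gamma_{ij}\le L .$$

This assumption is in force throughout. The letter $C$ denotes positive constants that depend only on $L$. We set $N=nK(2+\|b\|_\infty)$ and $\Lambda=\log N$.

**Example 2.2.** The assumption holds, for any field $b$, in the following cases.

- The interactions have bounded order, arbitrary signs, and $\sum_{e\ni i}(|e|-1)|J_e|\le1-\delta$. This follows from Föllmer's (1982) covariance estimate. It includes dense models such as weakly coupled exponential random graphs.
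- The reward is a ferromagnetic Ising model with summable couplings and bounded zero-field susceptibility. Its covariances are largest at zero field (Ding et al., 2023, Corollary 1.3), where they increase with $\beta$. This includes subgraphs of $\mathbb Z^d$ at every temperature above the critical one (Aizenman et al., 1987). It also includes graphs of maximum degree $\Delta$ with coupling $J$ such that $(\Delta-1)\tanh J<1$ (Fisher, 1967).

**GFlowNets.** We use the state graph whose states are prefixes of $x$. Let $F(s)$ be the total reward of the completions of $s$, and $F_S(s)$ that of the completions in $S$. The base policy is $F(s')/F(s)$. Its Doob transform by $h_S=F_S/F$ is the policy $F_S(s')/F_S(s)$, which samples $\pi_S$. The weight of this component in an SC GFlowNet is proportional to $Z_S$.

**Entropies.** Let $\nu_m$ be the product law with mean $m\in[-1,1]^n$. Its entropy is $\mathsf H(m)=\sum_i\mathsf h(m_i)$. We write $\mathrm{kl}(m\|c)=\mathrm{KL}(\nu_m\|\nu_c)$, which is at least $|m-c|^2/2$ by Pinsker's inequality. A *label* is a discrete random variable $V$ jointly distributed with a random $X\in\mathcal X$, and $m_V=\mathbb E[X\mid V]$.

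## 3 Strata as Mixtures of Tilted GFlowNets

### 3.1 A reward-independent refinement

A *probe* is a pair of partial sums $(\psi_B,\psi_{B'})$. To draw a *random probe*, take $q$ uniformly from $\{0,\dots,n-1\}$, and take $B,B'$ uniformly among disjoint sets of size $q\bmod\lceil n/2\rceil$.

**Theorem 3.1 (Three partial sums suffice).** Let $Q$ be a distribution on a stratum $S$, and let $\kappa=\mathrm{KL}(Q\|\pi_S)$. Draw a uniform subset $A\subseteq[n]$ and an independent random probe. Partition $S$ into at most $K^3$ sets $S_u$ according to $(\psi_A,\psi_B,\psi_{B'})$. Then
$$\mathbb E\sum_uQ(S_u)\,\inf_v\mathrm{KL}\big(Q(\cdot\mid S_u)\,\|\,\pi_v\big)\le C(\Lambda+\kappa).$$

The main case is $Q=\pi_S$. The bound does not depend on how rare $S$ is. Allowing other $Q$ gives a pointwise statement.

**Corollary 3.2 (Domination by a mixture).** For $\varepsilon\in(0,1/2)$, there are at most $K^3\lceil\log_2(1/\varepsilon)\rceil$ tilts $\pi_{v_j}$ such that
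$$\pi_S(x)\le(N/\varepsilon)^C\max_j\pi_{v_j}(x)$$
outside a set of $\pi_S$-probability $\varepsilon$.

Thus one GFlowNet amortized over the continuous index $v$ contains, up to polynomial rejection, every component of every SC GFlowNet with polynomially many strata.

**Example 3.3 (One tilt is not enough).** Let $R=1$ and $\psi(x)=x_1+\dots+x_{n-1}-(n-1)x_n$, so $K\le2n$. The stratum $\{\psi=0\}$ consists of $\mathbf 1$ and $-\mathbf 1$. Every tilt has $\pi_v(\mathbf 1)\pi_v(-\mathbf 1)\le4^{-n}$, and hence $\mathrm{KL}(\pi_S\|\pi_v)\ge(n-1)\log2$.

### 3.2 Characterization through the free energy

The proofs use the unconstrained free energy
$$\Phi(m)=\max_{\mathbb EX=m}\{H(X)+\mathbb E\log R(X)\}=\inf_v\{\log Z(v)+(b-v)\cdot m\}.$$
The equality is exponential-family duality (Wainwright and Jordan, 2008). The function $\Phi$ is concave and continuous on $[-1,1]^n$. We write $\Psi=\Phi-\mathsf H$.

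**Proposition 3.4 (Regularity).** The functions $\Phi-\mathsf H/C$ and $C\mathsf H-\Phi$ are concave. The gradient of $\Psi$ is $C$-Lipschitz, and $\|\nabla\Psi-b\|_\infty\le L$. There is also a constant $\eta>0$ such that $\Psi(m)-\sum_i\chi(m_i)$ is concave, where
$$\chi''(u)=\frac1{1-u^2+\eta},\qquad\chi(0)=\chi'(0)=0.$$

The next result replaces the local central limit theorem.

**Proposition 3.5 (Comparison with a product law).** If $\pi_v$ has mean $m$, then every stratum satisfies $\pi_v(S)\ge(\nu_m(S)/K)^C$.

**Corollary 3.6 (Nearly independent laws).** Every random $X\in S$ with mean $m$ satisfies
$$\Phi(m)\le\log Z_S+C\big(\mathsf H(m)-H(X)+\Lambda\big).$$

To produce nearly independent laws on $S$, we use a GFlowNet that visits the coordinates in random order and remembers only a partial sum. Define the *spread* of $X$ around $c$ by
$$\mathrm{Sp}_c(X)=\max_{\text{probes }T}\ \mathbb E\big|\mathbb E[X\mid T(X)]-c\big|^2 .$$
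For a random probe $T$, the mean $m_T$ is conditioned on both the sets and the two sums.

**Lemma 3.7 (Remembering only partial sums).** For every random $X\in S$ there is a random $\tilde X\in S$ with the same mean such that, for a random probe $T$ and every $c$,
$$H(\tilde X)\ge\mathbb E\,\mathsf H(m_T)-\log K,\qquad\sqrt{\mathrm{Sp}_c(\tilde X)}\le\sqrt{\mathrm{Sp}_c(X)}+\sqrt{6\log K}.$$

**Proposition 3.8 (Laws of small spread).** Let $X\in S$ be random.

(a) For $c\in[-1,1]^n$ and a random probe $T$, we have $\mathbb E\Phi(m_T)\le\log Z_S+C(\mathrm{Sp}_c(X)+\Lambda)$.

(b) For every label $U$ and centers $c_U\in[-1,1]^n$, there is a function $T$ of $(U,X)$ with at most $K^4$ values such that
$$\mathbb E\Phi(m_{U,T})\le\log Z_S+C\big(\mathbb E|m_{U,T}-c_U|^2+\Lambda\big).$$

## 4 Computing the Doob Transform

Running times count arithmetic operations, including additions and comparisons of values of $\psi$.

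**Theorem 4.1 (Every modular stratum is tractable).** Let $G\ge0$ be any nonzero function on the values of $\psi$, and let $\varepsilon\in(0,1/2)$. Given $J,b,\psi$ and $G$, randomized algorithms can

1. sample within total variation $\varepsilon$ of the law proportional to $R(x)G(\psi(x))$, in time $(N\log(1/\varepsilon))^C$;
2. estimate the total weight $\sum R(x)G(\psi(x))$ of the completions of any prefix within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $(N/\varepsilon)^C$.

Taking $G$ to be an indicator gives $Z_S$, $h_S$ and the transition probabilities of every component, for any stratum or bin of strata. Other choices of $G$ give targets with arbitrarily high barriers between their modes.

**A concave flow problem.** Color the coordinates independently and uniformly with $r$ colors, obtaining classes $A_1,\dots,A_r$. A *cell* is a nonempty subset of $S$ specified by the values of $\psi_{A_1},\dots,\psi_{A_r}$. There are at most $K^r$ cells, and each is a product over the colors.

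Let $Q=Q_1\otimes\dots\otimes Q_r$ be a law on a cell, with mean $m$. Let $u_i$ be the conditional mean of $x_i$ given the earlier coordinates. Define
$$\mathcal J(Q)=\sum_i\big(\mathbb E\chi(u_i)-\chi(m_i)\big)\ge0,\qquad\mathcal O_\lambda(Q)=H(Q)+\Psi(m)+\lambda\mathcal J(Q).$$
The term $\mathcal J$ measures how much the policy depends on the state. We reward it during optimization, which makes the problem concave. We penalize it during evaluation, which makes the value a lower bound.

**Proposition 4.2 (Estimation from concave problems).** There are constants $r$ and $\lambda$, depending only on $L$, with the following properties.

(a) On each cell, a maximizer $\hat Q$ of $\mathcal O_1$ up to additive error $1$ can be found in randomized time $N^C$. Its value $\mathcal O_{-\lambda}(\hat Q)$ can be computed to the same accuracy in the same time.

(b) Every such product law $Q$ on every cell satisfies $\mathcal O_{-\lambda}(Q)\le\log Z_S+C\Lambda$.

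(c) With probability at least $9/10$ over the coloring, some cell has $\mathcal O_{-\lambda}(\hat Q)\ge\log Z_S-C\Lambda$.

The largest of these values therefore determines $Z_S$ within a polynomial factor. A backtracking walk on the state graph (Sinclair and Jerrum, 1989) removes that factor.

**Limits of the result.**

**Proposition 4.3 (Each hypothesis is needed).** Suppose $\mathrm{NP}\ne\mathrm{RP}$.

(a) Consider ferromagnetic Ising rewards with coupling $J$ and maximum degree $\Delta\ge3$. The conclusion of Theorem 4.1 holds if $(\Delta-1)\tanh J<1$. It fails if $(\Delta-1)\tanh J>1$, already for $\psi(x)=\sum_ix_i$.

(b) The dependence on $K$ cannot be replaced by a polynomial in the bit length of $\psi$.

(c) Modular strata cannot be replaced by arbitrary sets with efficiently computable masks.

## 5 Conclusions

For rewards of bounded susceptibility, every modular partition with polynomially many values is tractable, and its components are governed by small mixtures of tilts. The refinements that achieve this are random and require no knowledge of the reward. The exponent $C$ is large and we have not optimized it. Our guarantees concern the concave flow problem above, and they do not cover gradient training of neural policies. Extending them to such training, or to rewards with hard local constraints, remains open.

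## A Proofs

We will use one elementary fact twice. Suppose that $A$ contains each index independently with probability $p$, that $V$ is a label, and that $q_i=\mathbb P(i\in A\mid V)$. By independence,
$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(q_i)\|\mathrm{Ber}(p)\big)\le I(A;V)\le H(V).\tag{1}$$

### A.1 Proof of Proposition 3.4

**Pair correlations.** Fix $\beta$ and $v$. Let $\Sigma$ be the covariance matrix and $D$ its diagonal, so $D_i=1-m_i^2$. Given any event involving only the other coordinates, the log-odds of $x_i$ are within $2L$ of $2v_i$.

Write the law of $(x_i,x_j)$ as proportional to $\exp(\theta x_ix_j+\text{linear terms})$. Then $|\theta|\le L$. Changing $v_i$ and $v_j$ can cancel the linear terms without changing $\theta$, and the covariance is then $\tanh\theta$. Hence $|\theta|\le C\Gamma_{ij}$. In terms of the four joint probabilities, $\Sigma_{ij}=4p_{+-}p_{-+}(e^{4\theta}-1)$. Each joint probability is at most $e^{4L}$ times the product of its marginals. Therefore
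$$|\Sigma_{ij}|\le C\Gamma_{ij}D_iD_j\qquad(i\ne j).\tag{2}$$
In particular, $\Sigma=D+DWD$ for a symmetric matrix $W$ with $\|W\|\le C$.

**An observation process.** A *mark* is a pair $\omega=(e,s)$, where $s\in\{-1,1\}^e$ and $\prod_is_i=\mathrm{sign}(J_e)$. Put $\phi_\omega(x)=\prod_{i\in e}(1+s_ix_i/2)$. Expanding the product gives
$$\sum_\omega2|J_e|\,\phi_\omega(x)=f(x)+\text{constant}.$$
Draw $x\sim\pi_v$. Given $x$, let the marks arrive as independent Poisson processes with rates $2|J_e|\phi_\omega(x)$. Each $\phi_\omega$ is the exponential of an affine function. By Bayes' rule, the posterior of $x$ at time $t\le1$ is
$$\mu_t\propto\exp\big((1-t)f(x)+v(t)\cdot x\big),\tag{3}$$
where each mark adds $\operatorname{artanh}(s_i/2)$ to $v_i(t)$ for $i\in e$. In particular, $\mu_1$ is a product law.

The total rate of marks containing $i$ is at most $C$, so $v_i(1)=v_i$ with probability at least $1/C$. Also $D_i\le C\operatorname{sech}^2v_i$. The law of total covariance now gives $\Sigma\succeq D/C$ for $\pi_v$.

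**Hessians.** At an interior point $m$, take the tilt $\pi_v$ with mean $m$. Then $\nabla^2\Phi=-\Sigma^{-1}$ and $\nabla^2\mathsf H=-D^{-1}$. The bounds $D/C\preceq\Sigma\preceq CD$ prove the first two concavity claims. Next, $\nabla\Psi=b-v+\operatorname{artanh}m$, and
$$\nabla^2\Psi=D^{-1}-\Sigma^{-1}=W-WD\Sigma^{-1}DW$$
has norm at most $C$. Finally, choose $\eta$ so that $\Sigma\preceq D+D^2/\eta$. Inverting gives $\Sigma^{-1}\succeq D^{-1}-(D+\eta I)^{-1}$, which is the last claim. All the claims extend to the boundary by continuity. ∎

We record two consequences. If a label $V$ determines $U$, then $\mathbb E\mathsf H(m_U)-\mathbb E\mathsf H(m_V)=\mathbb E\,\mathrm{kl}(m_V\|m_U)$, and so
$$C^{-1}\mathbb E\,\mathrm{kl}(m_V\|m_U)\le\mathbb E\Phi(m_U)-\mathbb E\Phi(m_V)\le C\,\mathbb E\,\mathrm{kl}(m_V\|m_U).\tag{4}$$
If $X\in S$ has relative entropy $\kappa$ with respect to $\pi_S$, the definition of $\Phi$ gives
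$$\mathbb E\Phi(m_V)\ge H(X\mid V)+\mathbb E\log R(X)=\log Z_S-\kappa-I(X;V).\tag{5}$$

### A.2 Proof of Proposition 3.5

Let $\ell(m)=-\log\nu_m(S)$, and let $m(t)$ be the mean of the posterior (3). Since $\mu_1$ is a product law, Jensen's inequality gives $-\log\pi_v(S)\le\mathbb E\ell(m(1))$. We bound the growth of $\mathbb E\ell(m(t))$.

Given the past, mark $\omega$ arrives at rate $r_\omega=2|J_e|\,\mathbb E_{\mu_t}\phi_\omega\le C|J_e|$ and moves the mean by some vector $\zeta^\omega$. The process $m(t)$ is a martingale, so
$$\frac{d}{dt}\mathbb E\ell(m(t))=\mathbb E\sum_\omega r_\omega\big[\ell(m+\zeta^\omega)-\ell(m)-\nabla\ell(m)\cdot\zeta^\omega\big]_{m=m(t)}.\tag{6}$$
All terms are integrable because the number of marks is dominated by a Poisson variable. By Grönwall's inequality, it suffices to bound the sum by $C(\ell(m)+\log K)$.

**Size of a jump.** Put $\gamma_{\omega j}=\sum_{i\in e}\Gamma_{ij}$, noting that $\Gamma_{ii}=1$. Assumption 2.1 gives
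$$\sum_j\gamma_{\omega j}\le C,\qquad\sum_\omega r_\omega\gamma_{\omega j}\le C.\tag{7}$$
We have $\partial(\operatorname{artanh}m_j)/\partial v_i=\Sigma_{ij}/D_j$. By (2), the jump therefore changes $\operatorname{artanh}m_j$ by at most $C\gamma_{\omega j}$. It follows that
$$\frac{\nu_{m+\zeta^\omega}(x)}{\nu_m(x)}=\prod_j\big(1+\xi_{\omega j}(x_j)\big)\in[1/C,C],\qquad\xi_{\omega j}(x_j)=\frac{\zeta^\omega_jx_j}{1+m_jx_j},$$
where $|\xi_{\omega j}|\le C\gamma_{\omega j}$ and $\mathbb E_{\nu_m}\xi_{\omega j}=0$.

For $\tau\in[0,1]$ and $A\subseteq[n]$, set $g_\omega^{A,\tau}=\prod_{j\in A}(1+\tau\xi_{\omega j})-1$. This function has mean zero under $\nu_m$. Changing $x_j$ changes it by at most $C\tau\gamma_{\omega j}$.

Marton's inequality states that any law $Q$ can be coupled with a product law $\nu$ so that $\sum_j\mathbb P(x_j\ne x'_j)^2\le\mathrm{KL}(Q\|\nu)/2$ (Boucheron et al., 2013, Chapter 8). Together with Cauchy–Schwarz and (7), it gives
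$$\sum_\omega r_\omega\big(\mathbb E_Qg_\omega^{A,\tau}\big)^2\le C\tau^2\,\mathrm{KL}(Q\|\nu_m).\tag{8}$$

**Use of modularity.** Let $P=\nu_m(\cdot\mid S)$ and $\rho_\omega(\tau)=\mathbb E_Pg_\omega^{[n],\tau}$. The bracket in (6) is
$$-\log(1+\rho_\omega(1))+\rho_\omega'(0)\le C\rho_\omega(1)^2+|\rho_\omega(1)-\rho_\omega'(0)|.$$
Since $\mathrm{KL}(P\|\nu_m)=\ell(m)$, the squares contribute at most $C\ell(m)$ by (8).

For a uniform subset $A$, we have $\mathbb E_Ag_\omega^{A,\tau}=g_\omega^{[n],\tau/2}$. Hence
$$\rho_\omega(\tau)-2\rho_\omega(\tau/2)=\mathbb E_A\mathbb E_P\big[g_\omega^{A,\tau}g_\omega^{A^c,\tau}\big].$$
Under $P$, the vectors $x_A$ and $x_{A^c}$ are independent given $\psi_A(x)$. The conditional laws have average relative entropy at most $\ell(m)+\log K$ with respect to $\nu_m$. Applying (8) to each of them yields
$$\sum_\omega r_\omega|\rho_\omega(\tau)-2\rho_\omega(\tau/2)|\le C\tau^2(\ell(m)+\log K).$$
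Finally,
$$\rho_\omega(1)-\rho_\omega'(0)=\sum_{q\ge0}2^q\big[\rho_\omega(2^{-q})-2\rho_\omega(2^{-q-1})\big].$$
Summing the resulting geometric series proves the required bound. ∎

### A.3 Proof of Corollary 3.6

Let $m'=(1-\frac1{2n})m$, so that $\nu_{m'}\ge\nu_m/2$. The tilt $\pi_v$ with mean $m'$ has $\|v\|_\infty\le L+\log(4n)$. Round the entries of $b-v$ to multiples of $1/n$. This gives a linear function $\theta$ with at most $N^C$ values and $|\theta(x)-(b-v)\cdot x|\le1$.

Each nonempty $S_t=S\cap\{\theta=t\}$ is a stratum of the modular function $(\psi,\theta)$. We have $Z_S\ge Z(v)e^{t-1}\pi_v(S_t)$, so Proposition 3.5 gives
$$\log Z_S\ge\log Z(v)+t-1+C\log\nu_{m'}(S_t)-C\Lambda .$$
Average this over $t=\theta(X)$. Any law on $S_t$ has relative entropy at least $-\log\nu_{m'}(S_t)$ with respect to $\nu_{m'}$. Thus
$$-\mathbb E\log\nu_{m'}(S_{\theta(X)})\le\mathrm{KL}(\mathrm{law}(X)\|\nu_{m'})+H(\theta(X))\le\mathsf H(m)-H(X)+C\Lambda .$$
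The claim follows from $\log Z(v)+(b-v)\cdot m\ge\Phi(m)$. ∎

### A.4 Proof of Lemma 3.7

Fix an ordering $\sigma$ of $[n]$ and cut it after position $\lceil n/2\rceil$. Let $B_i$ be the set of predecessors of $i$ within its own half. Define a law $Q^\sigma$ by generating the halves independently and in order, drawing $x_i$ with mean
$$u_i(x)=\mathbb E\big[X_i\mid\psi_{B_i}(X)=\psi_{B_i}(x)\big].$$
By induction along each half, the pair $(\psi_{B_i}(x),x_i)$ has the same law under $Q^\sigma$ as it has for $X$. The same is therefore true of the total sum of each half.

Draw the two totals from their joint law for $X$. Then draw each half from $Q^\sigma$ conditioned on its total. The result $\tilde X$ lies in $S$, and each half has its $Q^\sigma$-marginal. Thus $\mathbb E\tilde X=\mathbb EX$. The mutual information between the halves is at most $\log K$, so
$$H(\tilde X)\ge\sum_i\mathbb E\,\mathsf h(u_i)-\log K,\qquad\mathrm{KL}(\mathrm{law}(\tilde X)\|Q^\sigma)\le\log K.\tag{9}$$

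Let $T'$ be any probe evaluated at $\tilde X$. Conditioning on it adds at most $2\log K$ to the average relative entropy. The chain rule and Pinsker's inequality give
$$\sum_i\mathbb E\big(\mathbb E[\tilde X_i\mid T',\text{earlier coordinates}]-u_i\big)^2\le6\log K.$$
Jensen's inequality and the triangle inequality now give
$$\big(\mathbb E|\mathbb E[\tilde X\mid T']-c|^2\big)^{1/2}\le\Big(\sum_i\mathbb E(u_i-c_i)^2\Big)^{1/2}+\sqrt{6\log K}.\tag{10}$$

Now take $\sigma$ uniformly at random and mix the resulting laws. Entropy is concave in the law, and the square of the left side of (10) is convex. Hence the entropy bound in (9), and the bound (10), persist with the sums averaged over $\sigma$.

It remains to compare $B_i$ with a random probe $T=(\psi_B,\psi_{B'})$. Let $B^{(i)}=B$ if $i\notin B$, and $B^{(i)}=B'$ otherwise. The sets $B^{(i)}$ and $B_i$ have the same size distribution. Given their size, both are uniform subsets of $[n]\setminus\{i\}$. Since $T$ determines $\psi_{B^{(i)}}$, Jensen's inequality gives
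$$\sum_i\mathbb E\,\mathsf h(u_i)\ge\mathbb E\,\mathsf H(m_T),\qquad\sum_i\mathbb E(u_i-c_i)^2\le\mathbb E|m_T-c|^2\le\mathrm{Sp}_c(X).$$
This proves both claims. ∎

### A.5 Proof of Proposition 3.8

(a) Let $\mathcal L$ be the tangent affine function of $\Psi$ at $c$, so $|\Psi(m)-\mathcal L(m)|\le C_0|m-c|^2$. On the simplex of laws on $S$, consider the continuous functional
$$\Theta(X)=H(X)+\mathcal L(\mathbb EX)-2C_0\,\mathrm{Sp}_c(X).$$
For $\epsilon\in(0,1]$, Lemma 3.7 gives
$$\Theta(\tilde X)\ge\mathbb E\mathsf H(m_T)+\mathcal L(\mathbb EX)-2C_0(1+\epsilon)\mathrm{Sp}_c(X)-C\Lambda/\epsilon.\tag{11}$$

First apply this to a maximizer $X^*$ of $\Theta$. Using $H(X^*\mid T)\ge H(X^*)-2\log K$, we obtain
$$\mathbb E\mathsf H(m_T)-H(X^*\mid T)\le2C_0\epsilon\,\mathrm{Sp}_c(X^*)+C\Lambda/\epsilon .$$
We also have
$$\mathbb E\Phi(m_T)\ge H(X^*)-2\log K+\mathcal L(\mathbb EX^*)-C_0\,\mathrm{Sp}_c(X^*).$$
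Apply Corollary 3.6, with constant $C_1\ge1$, to the laws of $X^*$ given $T$. With $\epsilon=1/(2C_1)$, the last two displays give $\Theta(X^*)\le\log Z_S+C\Lambda$.

For an arbitrary $X$, use (11) with $\epsilon=1$:
$$\mathbb E\Phi(m_T)\le\mathbb E\mathsf H(m_T)+\mathcal L(\mathbb EX)+C_0\mathrm{Sp}_c(X)\le\Theta(X^*)+5C_0\mathrm{Sp}_c(X)+C\Lambda .$$

(b) Condition on $U$ and apply (a). Let $T$ record two probes: one that minimizes the expected value of $\Phi$, and one that attains the spread. By Jensen's inequality, recording both can only decrease the first quantity and increase the second. ∎

### A.6 Proof of Theorem 3.1

Let $X\sim Q$. For $q\ge1$, let $a(q)$ be the minimum of $(\mathbb E\Phi(m_U)-\log Z_S)_+$ over functions $U$ of $X$ with at most $K^q$ values. Let $\bar a$ be the average of $\mathbb E\Phi(m_U)-\log Z_S$ for the random partition in the theorem. Then $a(3)\le\bar a_+$.

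A law $Q'$ with mean $m$ satisfies $\inf_v\mathrm{KL}(Q'\|\pi_v)=\Phi(m)-H(Q')-\mathbb E_{Q'}\log R$. The left side of the theorem is therefore at most $\bar a+\kappa+3\log K$. We bound $\bar a$ by showing that a label can be improved by lengthening it, and then shortened at a constant-factor loss.

**Lengthening a label.** Apply Proposition 3.8(b) with $c_U=m_U$. By (4),
$$\mathbb E\Phi(m_{U,T})-\log Z_S\le C\big(\mathbb E\Phi(m_U)-\mathbb E\Phi(m_{U,T})\big)+C\Lambda .$$
Hence, for a constant $\delta>0$,
$$a(q+4)\le(1-\delta)a(q)+C\Lambda.\tag{12}$$

**Shortening a label.** Put $\mathcal E=a(q)+q\Lambda+\kappa$. We claim that
$$\bar a\le C\mathcal E,\tag{13}$$
with $C$ independent of $q$. Let $U$ attain $a(q)$. By (4) and (5), every label $V$ that determines $U$ satisfies
$$\mathbb E\,\mathrm{kl}(m_V\|m_U)\le C\big(\mathcal E+I(X;V)\big).\tag{14}$$

Draw a uniform set $A$ independently of $X$. Let $X^1=X$, and let $X^2$ be a conditionally independent copy given $(A,\psi_A(X))$. Each $X^j$ has law $Q$ and is, by itself, independent of $A$. Let $X'$ agree with $X^1$ on $A$ and with $X^2$ elsewhere. Then $X'\in S$. Put
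$$Y=(U(X^1),U(X^2)),\qquad c^j=\mathbb E[X^j\mid U(X^j)],\qquad c=(c^1+c^2)/2 .$$
Apply Proposition 3.8(b) to $X'$, the label $Y$ and the center $c$, obtaining $T$. Set $V=(Y,T)$ and $m'=\mathbb E[X'\mid V]$. Note that $H(V)\le(2q+4)\log K$.

We first bound $\mathrm{kl}(m'\|c)$. A bit with mean $c_i$ can be generated by tossing a fair coin and using $c_i^1$ or $c_i^2$. Compare this with the law of $(\mathbf 1_{i\in A},X'_i)$ given $V$. Data processing, the chain rule, convexity and (1) give
$$\mathbb E\,\mathrm{kl}(m'\|c)\le H(V)+\sum_{j=1}^2\mathbb E\,\mathrm{kl}\big(\mathbb E[X^j\mid V,A]\,\|\,c^j\big)\le C\mathcal E .$$
The last step uses (14) and $I(X^j;V,A)\le H(V)$. Proposition 3.8(b) therefore gives $\mathbb E\Phi(m')\le\log Z_S+C\mathcal E$.

Let $\bar m=\mathbb E[X'\mid Y]$. Since $c$ is a function of $Y$, we have $\mathbb E\,\mathrm{kl}(m'\|\bar m)\le\mathbb E\,\mathrm{kl}(m'\|c)$. Hence (4) gives
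$$\mathbb E\Phi(\bar m)\le\log Z_S+C\mathcal E .$$

On $S$, the sums $\psi_A$ and $\psi_{A^c}$ determine each other. The law of $(A,X^1,X^2)$ is thus invariant under complementing $A$. It follows that $\bar m=(\hat m^1+\hat m^2)/2$, where $\hat m^j=\mathbb E[X^j\mid Y]$. Strong concavity of $\Phi$ and (5) give
$$\mathbb E\Phi(\bar m)\ge\log Z_S-C\mathcal E+C^{-1}\mathbb E|\hat m^1-\hat m^2|^2 .$$
Comparing the two bounds shows that $\mathbb E|\hat m^1-\hat m^2|^2\le C\mathcal E$. By (14), also $\mathbb E|\hat m^j-c^j|^2\le C\mathcal E$. Therefore $\mathbb E|c^1-c^2|^2\le C\mathcal E$.

The vectors $c^1,c^2$ are independent copies given $(A,\psi_A)$. With $c^*=\mathbb E[m_U\mid A,\psi_A]$, we conclude that $\mathbb E|m_U-c^*|^2\le C\mathcal E$.

Finally, apply Proposition 3.8(a) to the law of $X$ given $(A,\psi_A)$, with center $c^*$. Let $T'$ attain the spread of this law, and set $V'=(U,A,\psi_A,T')$. Then $I(X;V')\le(q+3)\log K$. By Jensen's inequality and (14), the expected spread is at most
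$$\mathbb E|m_{V'}-c^*|^2\le2\mathbb E|m_{V'}-m_U|^2+2\mathbb E|m_U-c^*|^2\le C\mathcal E .$$
This proves (13).

**Conclusion.** Iterate (12) $j$ times from $q=3$, and then use (13):
$$\bar a\le C(1-\delta)^j\bar a_++C(j+1)\Lambda+C\kappa .$$
A constant $j$ makes the first coefficient at most $1/2$. Hence $\bar a\le C(\Lambda+\kappa)$. ∎

### A.7 Proof of Corollary 3.2

Let $E\subseteq S$ be the set not yet dominated, and suppose $\pi_S(E)>\varepsilon$. Apply Theorem 3.1 to $Q=\pi_S(\cdot\mid E)$, for which $\kappa\le\log(1/\varepsilon)$. By convexity, some mixture $\bar\pi$ of at most $K^3$ tilts has $\mathrm{KL}(Q\|\bar\pi)\le C\log(N/\varepsilon)$.

We have $\mathbb E_Q(\log(Q/\bar\pi))_+\le\mathrm{KL}(Q\|\bar\pi)+1$. By Markov's inequality, $Q\le(N/\varepsilon)^C\bar\pi$ on a set of $Q$-probability at least $1/2$. Since $\pi_S\le Q$ on $E$, adding these tilts halves $\pi_S(E)$. Repeat this at most $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

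### A.8 Proof of Proposition 4.2

**Part (a).** We first evaluate $\Psi$, using the following theorem of Anari et al. (2020). Suppose that, under every pinning with $q\ge2$ free coordinates, the matrix with off-diagonal entries $\Sigma_{ij}/D_i$ and zero diagonal has largest eigenvalue at most $\eta_q$. Then Glauber dynamics has spectral gap at least $n^{-1}\prod_{q=2}^n(1-\eta_q/(q-1))$.

Pinnings are limits of tilts. Section A.1 therefore allows $\eta_q=\min\{C,(q-1)\tanh L\}$, and the gap is inverse polynomial. We can thus sample $\pi_v$ and, by self-reducibility (Jerrum et al., 1986), estimate $\log Z(v)$.

To evaluate $\Psi(m)$, shrink $m$ by a factor $1-\xi$ with $\xi$ inverse polynomial. This is harmless because $\Psi$ is Lipschitz. Then minimize the convex function $\log Z(v)+(b-v)\cdot m$ over $\|v\|_\infty\le L+\log(2/\xi)$, by projected gradient descent with sampled gradients. Finite differences give $\nabla\Psi$, since this gradient is Lipschitz. Inverse-polynomial accuracy takes polynomial time, and repetition makes the failure probability negligible.

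Now fix a cell. For each color, form the layered graph whose nodes are pairs (position, partial sum) and whose paths end at the prescribed total. These graphs have $O(nK)$ nodes. Each $Q_j$ induces a unit flow. Replacing $Q_j$ by the Markov policy of that flow preserves the mean. It does not decrease
$$\mathcal O_1(Q)=\sum_i\mathbb E(\mathsf h+\chi)(u_i)+\Big[\Psi(m)-\sum_i\chi(m_i)\Big],$$
because $\mathsf h+\chi$ is concave.

For Markov policies, the first term is a sum of perspectives of $\mathsf h+\chi$, so it is concave in the flows. The bracket is concave with $C$-Lipschitz gradient in $m$, and $m$ is linear in the flows. We use the conditional gradient method. At step $q\ge0$, linearize the bracket, maximize the resulting objective by backward recursion, and move the flows a fraction $\gamma_q=2/(q+2)$ toward the maximizer. If this inner problem is solved with error $\xi$, the optimality gap obeys
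$$\mathrm{gap}_{q+1}\le(1-\gamma_q)\,\mathrm{gap}_q+\gamma_q\xi+Cn\gamma_q^2 .$$
With $\xi\le1/2$, it is below $1$ after $O(n)$ steps. The final flows give $H(\hat Q)$, $\mathcal J(\hat Q)$ and the mean of $\hat Q$.

**Part (b).** The argument for (10), applied to $Q$ itself, gives
$$\mathrm{Sp}_m(Q)\le2\sum_i\mathrm{Var}(u_i)+8\log K\le C\mathcal J(Q)+8\log K,$$
because $\chi''\ge1/(1+\eta)$. For a random probe $T$,
$$H(Q)+\Psi(m)\le\mathbb E\Phi(m_T)+2\log K+C\,\mathrm{Sp}_m(Q).$$
Proposition 3.8(a) now proves (b) for a sufficiently large constant $\lambda$.

**Part (c).** Let $X\sim\pi_S$. By Section A.6 and (5), there is a function $U$ of $X$ with at most $K^3$ values such that $c=m_U$ satisfies $|\mathbb E\Phi(c)-\log Z_S|\le C\Lambda$. By (4) and (5), every label $V$ that determines $U$ satisfies
$$\mathbb E\,\mathrm{kl}(m_V\|c)\le C\big(\Lambda+I(X;V)\big).\tag{15}$$
Draw the coloring $\mathcal A$ independently of $X$, and let $t$ be the cell containing $X$. Among the approximate maximizers on that cell, let $\hat Q$ have the smallest $\mathcal O_{-\lambda}$. Write $\hat m$ for its mean. We prove that, for a suitable constant $r$,
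$$\mathbb E\,\mathcal O_{1+\eta/2}(\hat Q)\le\log Z_S+C\Lambda,\qquad\mathbb E\,\mathcal O_1(\hat Q)\ge\log Z_S-C\Lambda.\tag{16}$$
Subtracting gives $\mathbb E\mathcal J(\hat Q)\le C\Lambda$, and hence $\mathbb E\,\mathcal O_{-\lambda}(\hat Q)\ge\log Z_S-C\Lambda$. Part (c) then follows from (b) and Markov's inequality.

*The upper bound in (16).* Until $r$ is chosen, no constant depends on it. Draw an independent uniform color $j$, and put $A=A_j$, $p=1/r$ and $\Xi=(\mathcal A,j,t)$. Form $X'$ from $X$ by replacing $X_A$ with a draw from $\hat Q_j$, independent of $X$ given $\Xi$. Then $X'\in S$.

Apply Proposition 3.8(b) to $X'$, the label $U$ and the center $c$, obtaining $T$. Set
$$V=(U,T),\qquad m'=\mathbb E[X'\mid V],\qquad s=\mathbb E|m'-c|^2,\qquad y=\nabla\Psi(c).$$
Here $H(V)\le7\log K$. Since $A$ is independent of $X$ and $j$ is uniform, $\mathbb E[y\cdot(m'-c)]=p\,\mathbb E[y\cdot(\hat m-c)]$. Proposition 3.8(b) and the smoothness of $\Psi$ therefore give
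$$\mathbb E\mathsf H(m')-\mathbb E\mathsf H(c)+p\,\mathbb E[y\cdot(\hat m-c)]\le Cs+C\Lambda.\tag{17}$$

We bound $\mathbb E\mathsf H(m')$ from below using the finer conditional means
$$w_i=\begin{cases}\mathbb E[X'_i\mid V,\Xi,X'_{A\cap[i-1]}],&i\in A,\\ \mathbb E[X_i\mid V,\mathcal A,j],&i\notin A.\end{cases}$$
They satisfy $\mathbb E[w_i\mid V]=m'_i$. Since $I(X;V,\mathcal A,j)\le H(V)$, inequality (15) gives
$$\mathbb E\sum_{i\notin A}\big(\mathsf h(c_i)-\mathsf h(w_i)\big)=\mathbb E\sum_{i\notin A}\mathrm{kl}(w_i\|c_i)\le C\Lambda.\tag{18}$$
By the chain rule, $\mathbb E\sum_{i\in A}\mathsf h(w_i)=H(X'_A\mid V,\Xi)\ge p\,\mathbb EH(\hat Q)-H(V)$. Thus
$$\mathbb E\sum_i\mathsf h(w_i)\ge p\,\mathbb EH(\hat Q)+(1-p)\mathbb E\mathsf H(c)-C\Lambda.\tag{19}$$

Let $d_\chi(u,u')=\chi(u)-\chi(u')-\chi'(u')(u-u')$. This is within constant factors of $(u-u')^2$. Put $\alpha=\mathbb E\sum_{i\in A}d_\chi(w_i,c_i)$. Differentiating twice shows that $\mathsf h+(1+\eta)\chi$ is concave. Hence
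$$\begin{aligned}\mathbb E\mathsf H(m')-\mathbb E\sum_i\mathsf h(w_i)&\ge(1+\eta)\,\mathbb E\sum_i\big[d_\chi(w_i,c_i)-d_\chi(m'_i,c_i)\big]\\&\ge(1+\eta)\alpha-Cs.\end{aligned}\tag{20}$$

We next show that $s$ is small compared with $\alpha$. Let $q_i=\mathbb P(i\in A\mid V)$ and $z_i=\mathbb E[(w_i-c_i)^2\mathbf 1_{i\in A}\mid V]\le4q_i$. By Cauchy–Schwarz,
$$(m'_i-c_i)^2\le2q_iz_i+2\,\mathbb E[(w_i-c_i)^2\mathbf 1_{i\notin A}\mid V].$$
Since $q_i(q_i-2p)\le(q_i-p)^2$, we have $q_iz_i\le2pz_i+4(q_i-p)^2$. Summing, and using (1), (18) and Pinsker's inequality, gives
$$s\le Cp\alpha+C\Lambda.\tag{21}$$

Combining (17), (19), (20) and (21), we obtain
$$p\,\mathbb E\big[H(\hat Q)-\mathsf H(c)+y\cdot(\hat m-c)\big]+(1+\eta-Cp)\alpha\le C\Lambda.\tag{22}$$
Fix $r$ so that $Cp\le\eta/2$ in this inequality.

For $i\in A$, the mean of $w_i$ given $(U,\Xi,X'_{A\cap[i-1]})$ is the conditional mean $u_i$ of $\hat Q$. Jensen's inequality gives
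$$\alpha\ge p\,\mathbb E\Big[\mathcal J(\hat Q)+\sum_id_\chi(\hat m_i,c_i)\Big].$$
The last claim of Proposition 3.4 gives $\Psi(\hat m)\le\Psi(c)+y\cdot(\hat m-c)+\sum_id_\chi(\hat m_i,c_i)$. Substituting both into (22) yields $\mathbb E\,\mathcal O_{1+\eta/2}(\hat Q)\le\mathbb E\Phi(c)+Cr\Lambda$, as required.

*The lower bound in (16).* A cell is a stratum of a modular function with at most $K^r$ values. Apply Lemma 3.7 on the cell to the law of $X$ given $V_1=(U,\mathcal A,t)$. Replace the resulting law by the product of its color marginals. This preserves the mean, stays on the cell, and does not decrease the entropy.

Let $V_2$ be $V_1$ together with the random probe of the lemma. Since $\mathcal J\ge0$ and $\hat Q$ is nearly optimal,
$$\mathbb E\,\mathcal O_1(\hat Q)\ge\mathbb E\mathsf H(m_{V_2})+\mathbb E\Psi(m_{V_1})-r\log K-1.$$
We have $I(X;V_2)\le(3r+3)\log K$. By (15) and the smoothness of $\Psi$, the right side is at least $\mathbb E\Phi(c)-C\Lambda$. ∎

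### A.9 Proof of Theorem 4.1

Fixing a prefix preserves Assumption 2.1 and increases $\|b\|_\infty$ by at most $L$. The remaining strata can be listed by dynamic programming. Let $F_G(s)$ be the total weight of the completions of $s$, and let $Z$ be its value at the empty prefix.

Apply Proposition 4.2 to each remaining stratum and add the estimates with weights $G$. This gives an estimate $\hat F(s)$ within a factor $M=N^C$ of $F_G(s)$. Taking medians makes the failure probability arbitrarily small at logarithmic cost. We compute each estimate when it is first needed and store it. At complete strings we use the exact value. Only polynomially many estimates are used, so a union bound lets us analyze the algorithm as if all were accurate.

Run a lazy random walk on the tree of prefixes of positive weight, giving the edge above $s$ conductance $\hat F(s)$. The stationary weight of a vertex is the sum of its incident conductances. The total weight is at most $2nMZ$. The root has weight at least $Z/M$. Each leaf $x$ has weight exactly $R(x)G(\psi(x))$, so the leaves have stationary probability at least $1/(2nM)$.

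The subtree at $s$ has weight at most $2nMF_G(s)\le2nM^2\hat F(s)$. Bound the variance of a function by its mean squared difference from its value at the root, and apply Cauchy–Schwarz along each root-to-vertex path. This shows that the relaxation time is $O(n^2M^2)$.

Run the walk from the root for $O(n^2M^2\log(nM/\varepsilon))$ steps, and output its position if that is a leaf. Repeating this $O(nM\log(1/\varepsilon))$ times proves the first claim.

For the second claim, use the sampler to estimate successive conditional probabilities, each time fixing the empirically more frequent value of the next bit. Divide the weight of the final string by the product of these estimates (Jerrum et al., 1986). ∎

### A.10 Proof of Proposition 4.3

(a) The first statement follows from Example 2.2. For the second, Carlson et al. (2022, Theorem 2(b)) prove that the zero-magnetization partition function has no fully polynomial randomized approximation scheme in this range unless $\mathrm{NP}=\mathrm{RP}$.

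(b) Take $R=1$, and let $G$ equal $4^n$ at a target value and $1$ elsewhere. An estimate of the total weight decides whether $\psi$ attains the target. This is Subset Sum, as in da Silva et al. (2026).

(c) Take a graph on $n_0\ge2$ vertices, and replace each vertex by a consecutive block of $2n_0^2$ bits. For each edge, couple corresponding bits of the two blocks with coefficient $-1/(2n_0)$. The first case of Example 2.2 holds with $\delta=1/2$.

Let $S$ be the set of strings that are constant on each block. Its mask needs only the position and the previous bit. On $S$, the function $f$ equals $2n_0$ times the size of the cut, minus a known constant. Since $|S|=2^{n_0}$, a factor-two estimate of $Z_S$ determines the maximum cut. ∎

## B Related works

The question studied here comes from da Silva et al. (2026), who introduced modular strata and their description by Doob transforms. Younis et al. (2026) instead train a soft classifier to divide the reward among the components.

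Sampling under a global constraint has mostly been studied for counting statistics. Examples are the size of an independent set (Davies and Perkins, 2021; Jain et al., 2022), the magnetization (Carlson et al., 2022; Kumar et al., 2026), and the sizes of color classes (Kuchukova et al., 2026). Theorem 4.1 extends the subcritical algorithm of Carlson et al. to arbitrary modular constraints, inhomogeneous fields and higher-order interactions. It does not cover the models with hard local constraints or the low-temperature regimes in those works. Koehler et al. (2022) sample Ising models with a few outlying eigenvalues, under a spectral condition that is incomparable with Assumption 2.1. Their running time is exponential in the size of the negative outliers, which is how a linear constraint would be encoded.

Austin (2019) and Eldan and Gross (2018) approximate low-complexity Gibbs measures by mixtures of product laws. In Theorem 3.1 the components keep the interactions of the reward, and the total error is logarithmic. Several ingredients of our proofs have earlier sources. The observation process is a localization scheme in the sense of Chen and Eldan (2022). Refining a label until conditional means stabilize is the idea behind correlation rounding (Raghavendra and Tan, 2012). Exchanging a random set of coordinates between two samples is the crossover operation of Rabani et al. (1998). Replacing a trajectory law by the Markov policy with the same edge flows is standard for GFlowNets (Bengio et al., 2023). The removal of polynomial errors by backtracking is due to Sinclair and Jerrum (1989).
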